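\documentclass[twocolumn]{autart}

\usepackage{amsmath,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{enumitem}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Semismooth Newton Methods and a Complexity Dichotomy for Markov Decision Processes with a Fixed Semialgebraic Coherent Risk Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the exact solution of finite discounted Markov decision processes whose coherent risk measure need not be polyhedral. Let $L$ be the length of the rational input and $\gamma$ the discount factor. For mean-semideviation and $\ell_q$ risk envelopes of fixed integer order, and for $\chi^2$, ellipsoidal and Kullback--Leibler envelopes, we prove that the semismooth Newton method which solves one risk-neutral problem per step reaches accuracy $\varepsilon$ from any initial point in $\poly(L)\,((1-\gamma)^{-1}+\ln\ln(1/\varepsilon))$ steps. For the first three families, and for every fixed coherent risk measure on boundedly many successors that is semialgebraic over the rationals, we compute an exactly optimal policy with polynomially many unit-cost arithmetic operations. For a discount factor given in binary, this step uses a recent algorithm for contractions. Conversely, every non-polyhedral semialgebraic coherent risk measure makes the recognition of optimal actions PosSLP-hard at every fixed rational discount factor, and forces value iteration to take exponentially many steps on instances where Newton's method takes quadratically many. A dichotomy follows for each fixed risk measure of the above semialgebraic kind: the problem is in P if the measure is polyhedral, and is equivalent to PosSLP otherwise.
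\end{abstract}

\end{frontmatter}

\section{Introduction}
Markov Decision Processes (MDPs) with Markov coherent risk measures~\cite{rusz} model a decision maker who cares about unfavorable outcomes as well as about the mean. At each state and action, the expected future cost is replaced by its largest value over a convex set of distributions, called the risk envelope. The same equations describe robust MDPs~\cite{iyengar}. The envelope of the Conditional Value at Risk (CVaR) is a polytope. Many other standard envelopes are curved, including those of mean-semideviation, of the entropic value at risk and of most divergence balls.

In~\cite{gargiani} Gargiani, Micheli, Tsiamis and Lygeros treat the risk-averse Bellman equation as a root finding problem and derive three semismooth Newton methods, SNMI, SNMII and SNMIII. They prove local quadratic convergence under a strong approximation condition, which they verify for CVaR. They also note that the guarantees of policy iteration presuppose an exact policy evaluation, which can take infinitely many inner steps. This leaves two questions for curved envelopes. Does the fast local rate translate into a global bound? And what does it cost to find a policy that is exactly optimal? A local theorem answers neither, since the region of fast convergence can be arbitrarily small when the solution is close to a kink of the Bellman operator.

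The polyhedral case is well understood. Strongly polynomial bounds at a fixed discount factor are known for several families of polytopes~\cite{asadi_inf,zhong}. Using a recent algorithm for contractions~\cite{openai,fearnley}, Suilen and P\'erez~\cite{suilen} solve the problem in polynomial time for all rational polytopes. They also show that the threshold problem becomes PosSLP-complete if the polytopes couple the actions of a state, building on a lower bound for concurrent games~\cite{asadi_csg}. Here PosSLP is the problem of deciding whether a straight-line program computes a positive integer~\cite{allender}. Less is known for curved envelopes. For $\ell_q$ balls with integer $q\geq2$, Asadi, Chatterjee, Montaseri and Shafiee~\cite{asadi_p} place the threshold problem for a single policy between a sum-of-roots problem and the existential theory of the reals. Their bound for policy iteration assumes an oracle for exact policy evaluation.

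In this work we answer the two questions for the families of envelopes listed in Section~\ref{sec:mdp}. Let $L$ be the length of the input and $H=1/(1-\gamma)$.
\begin{enumerate}
\item We prove that the unmodified SNMI reaches accuracy $\varepsilon$ in $\poly(L)(H+\ln\ln(1/\varepsilon))$ iterations for all these families (Theorem~\ref{th:snm1}). No nondegeneracy of the solution is assumed.
\item For polytopes, for mean-semideviation and weighted $\ell_q$ balls of fixed integer order, and for fixed semialgebraic risk measures on boundedly many successors, we find all optimal actions and decide thresholds with $\poly(L)$ arithmetic operations (Theorem~\ref{th:exact}). This lowers the upper bound of~\cite{asadi_p} to $\mathrm{P}^{\mathrm{PosSLP}}$.
\item We show that any coherent risk measure with a curved $C^3$ piece makes the recognition of optimal actions PosSLP-hard, at any fixed rational discount factor. It also makes value iteration and optimistic policy iteration exponential (Theorem~\ref{th:lower}). Risk-neutral value iteration, in contrast, is polynomial at a fixed discount factor~\cite{tseng}.
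\item We deduce a dichotomy for each fixed coherent risk measure on $d$ outcomes that is semialgebraic over $\mathbb Q$. Recognizing optimal actions is in P if the measure is polyhedral, and is equivalent to PosSLP otherwise (Theorem~\ref{th:dichotomy}).
\end{enumerate}
The bound in (2) counts arithmetic operations, and the numbers involved may have exponentially many digits. By (3), a polynomial bound on the bit complexity would put PosSLP in P.

Several ingredients have precedents. Etessami, Stewart and Yannakakis~\cite{esy} combine Newton's method with algebraic separation bounds for smooth polynomial systems, and~\cite{suilen} also computes exponentially many digits by short programs. Our count of slow iterations is in the spirit of Ye's analysis of policy iteration~\cite{ye11}. The lower bound represents numbers as differences, as in~\cite{tarasov}, and extracts products from a Taylor expansion at a very small scale, as in~\cite{miltzow}. The difficulty specific to our setting is that all available operations are monotone and convex, and their values are irrational.

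The paper is organized as follows. Section~\ref{sec:mdp} fixes the setting. Section~\ref{sec:scales} shows that linearizations of our risk measures are poor only near a few critical scales. Sections~\ref{sec:snm1} and~\ref{sec:snm3} turn this property into global bounds for SNMI and for a variant of SNMIII. Section~\ref{sec:comp} counts arithmetic operations, and Section~\ref{sec:lower} contains the lower bounds and the dichotomy.

\section*{Notation}
We write $\Vert\cdot\Vert$ for the infinity norm, $e_j$ for the $j$-th unit vector and $\mathbb S^J$ for the set of distributions supported on $J$. We set $(x)_+=\max\{0,x\}$ and $x^{[a]}=\mathrm{sign}(x)|x|^a$. For $q\geq2$ we put $q'=q/(q-1)$. A function is semialgebraic (over $\mathbb Q$) if its graph is a Boolean combination of finitely many polynomial inequalities (with rational coefficients). Polynomial bounds $\poly(\cdot)$ may depend on objects that are declared fixed. Accuracies $\varepsilon$ and $\eta$ lie in $(0,1/16]$.

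\section{Risk-Averse Markov Decision Processes}\label{sec:mdp}
We consider $n$ states, at most $m$ actions per state, a discount factor $\gamma\in(0,1)$ and stage costs $g(s,a)$. Each state-action pair has a nonempty compact convex envelope $\Pc_{sa}$ of distributions, and we set
\begin{equation*}
\chi_{sa}(v)=\max_{p\in\Pc_{sa}}\langle p,v\rangle\,.
\end{equation*}
We call a function of this form \textit{coherent}, and \textit{polyhedral} if its envelope is a polytope. Its subdifferential $\partial\chi_{sa}(v)$ is the set of maximizers. The Bellman operator
\begin{equation*}
(Dv)(s)=\min_a\left\{g(s,a)+\gamma\chi_{sa}(v)\right\}
\end{equation*}
is a monotone $\gamma$-contraction whose fixed point is the optimal cost $v^*$~\cite{rusz}. We write $D_\pi$ when the action is fixed to $\pi(s)$. The action $a$ is \textit{optimal} at $s$ if its advantage
\begin{equation*}
\Delta(s,a)=g(s,a)+\gamma\chi_{sa}(v^*)-v^*(s)\geq0
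\end{equation*}
vanishes. A policy is optimal exactly when it uses only optimal actions. Since $\chi_{sa}$ is positively homogeneous, in all upper bounds we scale the costs so that $\Vert g\Vert\leq1-\gamma$. Then $\Vert v^*\Vert\leq1$.

Fix an integer $q\geq2$. We consider the following families, which may be mixed within one MDP. In each, $J$ is a set of successors of arbitrary size, and $c\in\mathbb S^J$ is a nominal distribution. All data, including $g$ and $\gamma$, are rational and have total binary length $L$.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item Affine images of polytopes given by inequalities. These include expectations, CVaR and $\ell_1$ and $\ell_\infty$ balls.
\item Mean-upper-semideviation with $\kappa\in[0,1]$,
\begin{equation*}
\chi(v)=\langle c,v\rangle+\kappa\Big(\sum_jc_j(v_j-\langle c,v\rangle)_+^q\Big)^{1/q}.
\end{equation*}
\item Power balls $\{p\in\mathbb S^J:\sum_{j\in J}w_j|p_j-o_j|^q\leq\rho\}$, where $w_j>0$, $o_j\geq0$ and the inequality is strict at $c$. These include $\ell_q$ and $\chi^2$ balls.
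\item Maps $\chi(v)=f(v_{j_1},\dots,v_{j_d};\theta)$. Here $d$ and $f$ are fixed, $f$ is semialgebraic over $\mathbb Q$, and each $f(\cdot\,;\theta)$ is coherent. The successors $j_i$ and the parameter vector $\theta$ are part of the input.
\item Intersections of a polytope in $\mathbb S^J$ with any number of ellipsoids, each given by a quadratic inequality with positive definite Hessian.
\item Kullback--Leibler balls $\{p\in\mathbb S^J:\sum_jp_j\ln(p_j/c_j)\leq\rho\}$, which give the entropic value at risk~\cite{evar}.
\end{enumerate}
In (E2) and (E6), $J$ is the support of $c$.

An \textit{arithmetic operation} is an exact addition, subtraction, multiplication, division or comparison of rational numbers. The decision problems solvable in polynomial time when these operations have unit cost form the class $\mathrm P^{\mathrm{PosSLP}}$~\cite{allender}.

We use the following result from a recent preprint, in the form stated in~\cite[Theorem 10]{suilen}. Its only role is to remove a polynomial dependence on $H$ from the upper bounds in Theorems~\ref{th:exact} and~\ref{th:dichotomy}. It is not needed at a fixed discount factor.

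\begin{thm}[{\cite[Theorem 8]{openai}}]\label{th:contraction}
Let $G:[-1,1]^n\to[-1,1]^n$ be a $(1-2^{-b})$-contraction in the infinity norm. Suppose an oracle returns dyadic approximations of $G$, to any requested number of bits, at dyadic points. Then a deterministic algorithm finds a point within $2^{-k}$ of the fixed point with $\poly(n,b,k)$ bit operations, including the bits of all queries and answers.
\end{thm}

\section{Critical Scales}\label{sec:scales}
A Newton method replaces $\chi$ by the linear function $\langle p,\cdot\rangle$, where $p$ is a maximizer at the current iterate. We measure the resulting error at a point $y$ by
\begin{equation*}
E_\chi(y,t)=\max_{\Vert x-y\Vert\leq t,\ p\in\partial\chi(x)}\ \chi(y)-\langle p,y\rangle\,.
\end{equation*}
Always $0\leq E_\chi(y,t)\leq2t$. The local analysis in~\cite{gargiani} concerns the limit $t\to0$. We need a bound at every scale, with constants that do not depend on $y$. Given a finite set $\Lambda\subset(0,\infty)$, we call $R\geq1$ \textit{admissible for $t$} if the open interval $(t/R,\,tR)$ does not meet $\Lambda$. In particular $R=1$ is always admissible.

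\begin{defn}\label{def:regular}
Let $N,C\geq1$ and $\alpha\in(0,1]$. A coherent map $\chi$ is $(N,C,\alpha)$-regular if for every $y$ there is a set $\Lambda$ of at most $N$ critical scales such that
\begin{equation}\label{eq:regular}
E_\chi(y,t)\leq C\,t\,R^{-\alpha}
\end{equation}
for all $t>0$ and all $R$ admissible for $t$.
\end{defn}

The critical scales may be arbitrarily small, and our algorithms never compute them. The next lemma shows that only their number matters.

\begin{lem}\label{lm:count}
Let $|\Lambda|\leq M$, where $M,K\geq1$ and $h,\alpha\in(0,1]$. Suppose that $t_0,\dots,t_k\in(\varepsilon,3]$ satisfy
\begin{equation*}
t_{j+1}\leq t_j\min\left\{\exp(-h),\,KR^{-\alpha}\right\}
\end{equation*}
for all $j<k$ and all $R$ admissible for $t_j$. Then
\begin{equation*}
k=O\left(\frac M\alpha\left(\frac{\ln(2K)}h+\ln\ln\frac1\varepsilon\right)\right).
\end{equation*}
\end{lem}
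\noindent\textit{Proof.} Put $x_j=\ln(3/t_j)$, $X=\ln(3/\varepsilon)$ and $\Gamma=\{0\}\cup\{\ln(3/\lambda):\lambda\in\Lambda\}$. Let $r_j=\dist(x_j,\Gamma)\leq X$. Since $\exp(r_j)$ is admissible for $t_j$,
\begin{equation*}
x_{j+1}-x_j\geq\max\{h,\ \alpha r_j-\ln K\}\,.
\end{equation*}
Let $\bar r=2\ln(2K)/\alpha>1$. At most $(M+1)(1+2\bar r/h)$ indices have $r_j\leq\bar r$. For the other indices $j<k$ we have $x_{j+1}-x_j\geq\alpha r_j/2$.

Group these indices by a nearest point of $\Gamma$ and by the side of that point on which $x_j$ lies. Within a group, $r_j$ is monotone and changes by a factor of at least $1+\alpha/2$ from one member to the next. As $1\leq r_j\leq X$, each of the at most $2(M+1)$ groups has at most $1+3\ln(X)/\alpha$ members.~\qed

We give two sources of regularity. The first has explicit constants and needs no algebraic structure.

\begin{defn}\label{def:round}
Let $K,q\geq2$. An envelope is $(\ell,K,q)$-round if it is the image of $Z=\{z\in Q:F(z)\leq0\}$ under an affine map $B$. Here $Q=\{z:\sigma_i(z)\geq0,\ i=1,\dots,\ell\}$ is a polytope with affine $\sigma_i$, and for some norm $|\cdot|$, all $z,z'\in Q$ and all $\tau\in[0,1]$ the following hold.
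\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item We have $|z-z'|\leq1$, $\sigma_i(z)\leq1$ and $\Vert B(z)-B(z')\Vert_1\leq K|z-z'|$. Moreover, $\dist(z,Q_I)\leq K\sum_{i\in I}\sigma_i(z)$ for every nonempty face $Q_I=\{u\in Q:\sigma_i(u)=0,\ i\in I\}$.
\item $|F(z)-F(z')|\leq K|z-z'|^{1/q}$.
\item The value of $F$ at $(1-\tau)z+\tau z'$ is at most
\begin{equation*}
(1-\tau)F(z)+\tau F(z')-\tau(1-\tau)|z-z'|^q/K\,.
\end{equation*}
\end{enumerate}
\end{defn}

No transversality is required. The surface $F=0$ may touch, or almost touch, any face of $Q$.

\begin{thm}\label{th:round}
A coherent map with an $(\ell,K,q)$-round envelope is $(\ell+1,\ \ell+3K^3,\ q^{-2})$-regular.
\end{thm}
\noindent\textit{Proof.} If $F\geq0$ on $Q$, then (R3) shows that $Z$ is a point, and $E_\chi=0$. Otherwise fix $y$, let $\varphi(z)=\langle B(z),y\rangle$, and let $z^*$ maximize $\varphi$ over $Z$. Slater's condition gives $\lambda\geq0$ with
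\begin{equation}\label{eq:lagrange}
\varphi(u)-\lambda F(u)\leq\varphi(z^*)\qquad\forall\,u\in Q\,.
\end{equation}
Let $\varphi_Q$ be the maximum of $\varphi$ over the whole of $Q$. Linear programming duality gives $\mu_i\geq0$ with
\begin{equation}\label{eq:lp}
\varphi_Q-\varphi(u)=\sum_i\mu_i\sigma_i(u)\qquad\forall\,u\in Q\,.
\end{equation}
We let $\Lambda$ consist of the positive numbers among $\lambda,\mu_1,\dots,\mu_\ell$.

Let $R$ be admissible for $t$, let $\Vert x-y\Vert\leq t$, and let $z$ maximize $\langle B(\cdot),x\rangle$ over $Z$. We must bound $G=\varphi(z^*)-\varphi(z)$. By the optimality of $z$, every $z'\in Z$ satisfies
\begin{equation}\label{eq:compare}
\begin{aligned}
\varphi(z')-\varphi(z)&\leq\langle B(z')-B(z),\,y-x\rangle\\
&\leq Kt\,|z'-z|\,.
\end{aligned}
\end{equation}
In particular $G\leq Kt$.

Suppose first that $\lambda\geq tR$. Apply~\eqref{eq:lagrange} and (R3) at $(1-\tau)z^*+\tau z$, divide by $\tau$ and let $\tau\to0$. This gives $\lambda|z-z^*|^q\leq KG\leq K^2t$. Hence $|z-z^*|\leq KR^{-1/q}$, and~\eqref{eq:compare} yields $G\leq K^2tR^{-1/q}$.

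Otherwise $\lambda\leq t/R$. We construct a point of $Z$ that is close to $z$ and almost maximizes $\varphi$. By (R2), $F\leq K$ on $Q$, so~\eqref{eq:lagrange} gives $\varphi_Q\leq\varphi(z^*)+Kt$. By~\eqref{eq:lp},
\begin{equation*}
\sum_i\mu_i\sigma_i(z)\leq2Kt\,.
\end{equation*}
Let $I=\{i:\mu_i\geq tR\}$. The face $Q_I$ is nonempty, as it contains every maximizer of $\varphi$ over $Q$. By (R1) and (R2), there is $\bar z\in Q_I$ with
\begin{equation*}
|\bar z-z|\leq2K^2/R\,,\qquad F(\bar z)\leq\omega:=K(2K^2/R)^{1/q}.
\end{equation*}
Since $\mu_i\leq t/R$ for $i\notin I$, identity~\eqref{eq:lp} also gives $\varphi(z^*)-\varphi(\bar z)\leq\ell t/R$.

It remains to restore feasibility. Put $\delta=|\bar z-z^*|$. If $\delta^q\leq K\omega$, let $z'=z^*$. If not, let $z'=(1-\tau)\bar z+\tau z^*$ with $\tau=K\omega/\delta^q$. Then (R3) gives $F(z')\leq(1-\tau)(\omega-\tau\delta^q/K)=0$. In both cases $z'\in Z$, $\varphi(z^*)-\varphi(z')\leq\ell t/R$ and
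\begin{equation*}
|z'-\bar z|\leq(K\omega)^{1/q}\leq K^2R^{-1/q^2}.
\end{equation*}
Using~\eqref{eq:compare} we conclude that
\begin{equation*}
\begin{aligned}
G&\leq\ell t/R+Kt\big(2K^2/R+K^2R^{-1/q^2}\big)\\
&\leq(\ell+3K^3)\,t\,R^{-1/q^2}.
\end{aligned}
\end{equation*}\qed

The second source is semialgebraicity in a fixed dimension. The proof adapts the argument of Bolte, Daniilidis and Lewis~\cite{bolte}, which treats one base point as $t\to0$. We use definable choice and the monotonicity theorem for semialgebraic families~\cite{dries}.

\begin{prop}\label{prop:tame}
Let $f(x;\theta)$ be semialgebraic, with $f(\cdot\,;\theta)$ coherent on $\R^d$ for each $\theta$. Then all the maps $f(\cdot\,;\theta)$ are regular with the same constants.
\end{prop}
\noindent\textit{Proof.} We omit $\theta$ from the notation. Let $\psi(t)\in[0,2]$ be the maximum of $(f(y)-\langle p,y\rangle)/t$ over $\Vert x-y\Vert=t$ and $p\in\partial f(x)$. Choose maximizers $x(t),p(t)$ semialgebraically in $(\theta,y,t)$, and set
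\begin{equation*}
u=(x-y)/t\,,\qquad w=(f(x)-f(y))/t\,.
\end{equation*}
Then $\psi=\langle p,u\rangle-w$. There are an integer $N$, independent of $(\theta,y)$, and a set $\Lambda$ of at most $N$ points such that $\psi,w,u_1,\dots,u_d$ are $C^1$ and monotone on each component of $(0,\infty)\setminus\Lambda$.

The function $\tau\mapsto f(x(\tau))-\langle p(t),x(\tau)\rangle$ is minimal at $\tau=t$. Differentiating it at $t\notin\Lambda$ gives $w+tw'=\langle p,u+tu'\rangle$, and so $\psi/t=w'-\langle p,u'\rangle$. Since $w$ and the $u_j$ take values in $[-1,1]$,
\begin{equation}\label{eq:integral}
\int_0^\infty\psi(t)\,\frac{dt}t\leq2(N+1)(d+1)\,.
\end{equation}
For $R>1$, let $\omega(R)$ be the supremum of $\psi(t)$ over all $(\theta,y,t)$ for which $\psi$ is monotone on $(t/R,tR)$. For such a triple, $\psi\geq\psi(t)$ on $(t/R,t)$ or on $(t,tR)$. Hence~\eqref{eq:integral} gives $\omega(R)=O(1/\ln R)$. The function $\omega$ is semialgebraic, bounded and tends to zero. Therefore $\omega(R)\leq CR^{-2\alpha}$ for some $C\geq2$ and $\alpha\in(0,1/2]$.

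Now let $R>1$ be admissible for $t$. For $t/\sqrt R\leq\tau\leq t$ we have $\tau\psi(\tau)\leq t\,\omega(\sqrt R)\leq CtR^{-\alpha}$. For smaller $\tau$ we have $\tau\psi(\tau)\leq2t/\sqrt R$. This proves~\eqref{eq:regular}, which is trivial for $R=1$.~\qed

\begin{cor}\label{cor:families}
The maps in (E1)--(E6) are $(N,C,\alpha)$-regular with $N\leq\poly(L)$, $\ln C\leq\poly(L)$ and a constant $\alpha>0$.
\end{cor}
\noindent\textit{Proof.} Proposition~\ref{prop:tame} covers (E4). We show that the other envelopes are round, with $\ell$ and $\ln K$ polynomial in $L$ and a scaled Euclidean norm.

In (E3) and (E6), $Q=\mathbb S^J$ and $F$ is the left-hand side of the defining inequality minus $\rho$. In (E5), $Q$ is the polytope and $F$ is the maximum of the quadratics. In (E1), we add the redundant constraint $|z-z_0|^2\leq1$ with $z_0\in Q$. In (E2), the dual representation~\cite[Chapter 6]{shapiro} gives $Q=\prod_j[0,1/c_j]$ and
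\begin{equation*}
\begin{aligned}
B(z)_j&=c_j\big(1+\kappa(z_j-\langle c,z\rangle)\big)\,,\\
F(z)&=\textstyle\sum_jc_jz_j^{q'}-1\,.
\end{aligned}
\end{equation*}
After scaling the $\sigma_i$, (R1) follows from Hoffman's bound~\cite{hoffman}, whose constant is $2^{\poly(L)}$ for rational data. On bounded intervals of $[0,\infty)$, the functions $x^{q'}$ and $x\ln x$ are strongly convex and $\frac12$-H\"older. The function $|x|^q$ is locally Lipschitz and satisfies (R3) with a constant depending on $q$. Positive definite quadratics are strongly convex, and (R2) and (R3) are preserved under maxima. All weights, interval lengths and eigenvalues involved lie between $2^{-\poly(L)}$ and $2^{\poly(L)}$. Finally, since $|z-z'|\leq1$, the conditions with exponent $2$ imply those with exponent $q$.~\qed

\section{SNM I}\label{sec:snm1}
For $u\in\R^n$, choose any $p_{sa}\in\partial\chi_{sa}(u)$ and define the risk-neutral Bellman operator
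\begin{equation*}
(T^uv)(s)=\min_a\left\{g(s,a)+\gamma\langle p_{sa},v\rangle\right\}.
\end{equation*}
The method SNMI of~\cite{gargiani} takes $v_{k+1}$ to be the fixed point of $T^{v_k}$. For $m=1$ it is Ruszczy\'nski's method for policy evaluation~\cite{rusz}, which is the inner loop of SNMII.

\begin{thm}\label{th:snm1}
Let every $\chi_{sa}$ be $(N,C,\alpha)$-regular and let $\Vert g\Vert\leq1-\gamma$. From any $v_0$, the iterates of SNMI are within $\varepsilon$ of $v^*$ after
\begin{equation*}
O\left(\frac{nmN}\alpha\left(H\ln(2CH)+\ln\ln\frac1\varepsilon\right)\right)
\end{equation*}
iterations. For (E1)--(E6), this number is at most $\poly(L)(H+\ln\ln(1/\varepsilon))$.
\end{thm}
\noindent\textit{Proof.} Let $t_k=\Vert v_k-v^*\Vert$ for $k\geq1$. Since $v_1$ is a risk-neutral optimal cost, $t_1\leq2$. As observed in~\cite{gargiani}, the inequality $T^u\leq D$ gives $v_k\leq v^*$ and $v_k\leq Dv_k=T^{v_k}v_k$. Iterating $T^{v_k}$, we obtain $Dv_k\leq v_{k+1}\leq v^*$. Thus $t_{k+1}\leq\gamma t_k\leq\exp(-1/H)\,t_k$.

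Let $\Lambda$ be the union of the critical scales of all $\chi_{sa}$ at $v^*$. Since $T^{v_k}$ is a $\gamma$-contraction, for every $R$ admissible for $t_k$ we have
\begin{equation*}
\begin{aligned}
t_{k+1}&\leq H\,\Vert Dv^*-T^{v_k}v^*\Vert\\
&\leq H\max_{s,a}E_{\chi_{sa}}(v^*,t_k)\leq CH\,t_kR^{-\alpha}.
\end{aligned}
\end{equation*}
The claims follow from Lemma~\ref{lm:count} and Corollary~\ref{cor:families}.~\qed

A doubly exponentially small error thus costs polynomially many additional iterations. For algebraic envelopes such an error is enough to recover the exact answer.

\begin{lem}\label{lm:separation}
For (E1)--(E5) there is $\varepsilon_0=2^{-2^{\poly(L)}}$ such that every nonzero advantage is at least $\varepsilon_0$. The same bound holds for every nonzero $|v^*(s)-\lambda|$, where $\lambda$ is a rational threshold included in the input.
\end{lem}
\noindent\textit{Proof.} Membership in each envelope is expressed by an existential formula of polynomial size and bounded degree. In (E2) we substitute $z_j=u_j^{q-1}$ for this purpose.

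Consider the statement that there exist $v$ and $p_{sa}\in\Pc_{sa}$ such that $\langle p_{sa},v\rangle\geq\langle p',v\rangle$ for all $p'\in\Pc_{sa}$, and $v(s)=\min_a\{g(s,a)+\gamma\langle p_{sa},v\rangle\}$ for all $s$. It forces $v=v^*$. Hence the number $x$ in question is the only solution of a formula with two blocks of $\poly(L)$ quantified variables, bounded degree and integer coefficients of $\poly(L)$ bits.

Quantifier elimination~\cite[Theorem 14.16]{bpr} gives an equivalent quantifier-free formula whose polynomials have integer coefficients of $2^{\poly(L)}$ bits. Its solution set is a point, so $x$ is a root of one of its nonzero polynomials. Cauchy's bound on nonzero roots completes the proof.~\qed

A policy that is greedy for $v$ uses actions of advantage at most $2\Vert v-v^*\Vert$. We therefore obtain finite identification, although the iterates themselves may never reach $v^*$.

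\begin{cor}\label{cor:identify}
For (E1)--(E5), all policies that are greedy for the iterates of SNMI are optimal after $H\cdot\poly(L)$ iterations.
\end{cor}

\section{SNM III with a Correction Step}\label{sec:snm3}
Corollary~\ref{cor:identify} assumes exact maximizers, which are in general irrational, and its bound grows with $H$. We now prepare to remove both restrictions. We call $\tilde p$ an \textit{$\eta$-maximizer} of $\chi$ at $v$ if some $p$ in the envelope satisfies
\begin{equation*}
\Vert\tilde p-p\Vert_1\leq\eta\,,\qquad\langle p,v\rangle\geq\chi(v)-\eta\,.
\end{equation*}
In that case $|\langle\tilde p,v\rangle-\chi(v)|\leq\eta(1+\Vert v\Vert)$.

Algorithm~\ref{alg:main} alternates an inexact step of SNMIII~\cite{gargiani}, which solves one linear system, with a correction that reduces the error by a factor $\beta$ independent of $\varepsilon$. The correction is implemented in Section~\ref{sec:comp}. We write $g_\pi$ for the vector of costs $g(s,\pi(s))$, and $\tilde P_\pi$ for the matrix with rows $\tilde p_{s\pi(s)}$.

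\begin{algorithm}
\caption{Corrected Semismooth Newton Method}
\label{alg:main}
\begin{algorithmic}[1]
\Require accuracy $\varepsilon$, constant $C$
\State $v_0\leftarrow0$, $\ \eta\leftarrow\varepsilon/(18H)$, $\ \beta\leftarrow16H(C+1)$
\For{$k=0,1,2,\dots$}
\State compute $\eta$-maximizers $\tilde p_{sa}$ of all $\chi_{sa}$ at $v_k$
\State let $\pi(s)$ minimize $g(s,a)+\gamma\langle\tilde p_{sa},v_k\rangle$
\State solve $u=g_\pi+\gamma\tilde P_\pi u$
\State find $v_{k+1}$ with $\Vert v_{k+1}-v^*\Vert\leq\Vert u-v^*\Vert/\beta+\eta$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:snm3}
Under the assumptions of Theorem~\ref{th:snm1}, the iterates of Algorithm~\ref{alg:main} are within $\varepsilon$ of $v^*$ after $O(nmN\alpha^{-1}\ln\ln(1/\varepsilon))$ iterations.
\end{thm}
\noindent\textit{Proof.} Let $\Lambda$ consist of the critical scales of all $\chi_{sa}$ at $v^*$ and of all positive advantages. Then $|\Lambda|\leq nm(N+1)$. Put $t_k=2\Vert v_k-v^*\Vert+6\eta$, so that $t_0\leq3$. Assume that $\Vert v_k\Vert\leq2$, and let $R$ be admissible for $t_k$.

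The quantities compared in line 4 differ from $g(s,a)+\gamma\chi_{sa}(v^*)$ by at most $t_k/2$. Thus $\Delta(s,\pi(s))\leq t_k$, and admissibility improves this bound to $t_k/R$.

Fix a state-action pair, and let $p$ be the point of the envelope associated with $\tilde p$. Let $p'$ be an exact maximizer at $2v_k-v^*$. Adding the inequalities
\begin{equation*}
\langle p-p',2v_k\rangle\geq-2\eta\,,\qquad\langle p'-p,2v_k-v^*\rangle\geq0
\end{equation*}
gives $\langle p,v^*\rangle\geq\langle p',v^*\rangle-2\eta$. The point $2v_k-v^*$ is within $t_k$ of $v^*$, so
\begin{equation*}
|\chi(v^*)-\langle\tilde p,v^*\rangle|\leq E_\chi(v^*,t_k)+3\eta\,.
\end{equation*}
The absolute row sums of $\gamma\tilde P_\pi$ are at most $\gamma(1+\eta)\leq1-1/(2H)$. Hence $I-\gamma\tilde P_\pi$ has an inverse of norm at most $2H$, and
\begin{equation*}
\begin{aligned}
\Vert u-v^*\Vert&\leq2H\,\Vert g_\pi+\gamma\tilde P_\pi v^*-v^*\Vert\\
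&\leq2H\big((C+1)t_kR^{-\alpha}+3\eta\big)\,.
\end{aligned}
\end{equation*}
Line 6 now gives
\begin{equation*}
t_{k+1}\leq\tfrac14t_kR^{-\alpha}+9\eta\leq\max\left\{\tfrac12t_kR^{-\alpha},\ \varepsilon\right\}.
\end{equation*}
Taking $R=1$ shows by induction that $t_{k+1}\leq3/2$ and $\Vert v_{k+1}\Vert\leq2$. It also shows that the bound $t_k\leq\varepsilon$ persists once it holds. Until then, Lemma~\ref{lm:count} applies with $K=1$ and $h=\ln2$.~\qed

\section{Computational Considerations}\label{sec:comp}
We must implement lines 3 and 6 at a cost polynomial in $\ln\ln(1/\eta)$. General convex programming bounds are polynomial only in $\ln(1/\eta)$, which is not enough.

We use a theorem of Renegar~\cite{renegar}. Given a first-order formula over the reals with a bounded number of variables and polynomials and bounded degree, whose solution set is nonempty and lies in a ball of radius $M$, one can compute a point within $\eta$ of that set with $O(\ln\ln(3+M/\eta))$ arithmetic operations. In particular, roots of fixed order can be approximated at this cost.

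\begin{lem}\label{lm:evaluate}
For (E1)--(E4) and any rational $v$ with $\Vert v\Vert\leq1$, an $\eta$-maximizer at $v$ can be computed with $\poly(L,\ln\ln(1/\eta))$ arithmetic operations. The bound does not depend on the binary length of $v$.
\end{lem}
\noindent\textit{Proof.} For (E1) we use Tardos' algorithm~\cite{tardos}, whose number of operations is polynomial in the size of the constraint matrix alone. For (E4) we apply Renegar's theorem to the set of maximizers.

For (E2), let $u_j=(v_j-\langle c,v\rangle)_+$ for $j\in J$. If $u=0$, then $c$ is a maximizer. Otherwise scale $u$ so that $\Vert u\Vert=1$. A maximizer is then $B(z)$ with $z_j=u_j^{q-1}/(\sum_ic_iu_i^q)^{1/q'}$. This requires one root of a number in $[\min_jc_j,1]$.

For (E3) we reduce the problem to polynomially many scalar equations. Call $x>0$ \textit{moderate} if $|\ln x|\leq\poly(L)\ln(1/\eta)$. By sorting the coordinates of $v$ and moving each by at most $\eta/4$, we make any two differ by at least $\eta/(4n)$. It suffices to find a feasible $\eta/2$-optimal point for the new vector.

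\textit{Reduction to a scalar equation.} Let $p^*$ be a maximizer and $I$ its support. All unit vectors in $\mathbb S^J$ will be candidates, so assume $|I|\geq2$. The optimality conditions give $\lambda\geq0$ and $\mu$ with
\begin{equation}\label{eq:kkt}
\begin{aligned}
v_j-\mu&=\lambda w_j(p_j^*-o_j)^{[q-1]}&&j\in I\,,\\
v_j-\mu&\leq-\lambda w_jo_j^{q-1}&&j\in J\setminus I\,.
\end{aligned}
\end{equation}
The $v_j$ are distinct, so $\lambda>0$ and the constraint is tight. If $\rho_0>0$ is its slack at $c$, then $\lambda\rho_0/q\leq\chi(v)-\langle c,v\rangle\leq4$. Hence $|\mu|\leq M$ for a computable $M$ with $2\leq M\leq2^{\poly(L)}$.

By~\eqref{eq:kkt}, $I=\{j:v_j+\lambda w_jo_j^{q-1}>\mu\}$. The order of these $|J|$ affine functions of $\lambda$ changes $O(n^2)$ times. We can therefore list $O(n^3)$ sets, one of which is $I$. We describe the computation for the correct set.

Put $\bar\rho=\rho-\sum_{j\in J\setminus I}w_jo_j^q$, which is positive by~\eqref{eq:kkt}, and $\omega_j=w_j^{1-q'}$. For $j\in I$ define
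\begin{equation*}
\begin{aligned}
\nu(x)&=\Big(\sum_{i\in I}\omega_i|v_i-x|^{q'}\Big)^{1/q'},\\
p_j(x)&=o_j+\bar\rho^{1/q}\,\omega_j\,\frac{(v_j-x)^{[q'-1]}}{\nu(x)^{q'-1}}\,,
\end{aligned}
\end{equation*}
and let $p_j(x)=0$ for $j\notin I$. Eliminating $\lambda$ from~\eqref{eq:kkt} by means of the tight constraint gives $p^*=p(\mu)$. Thus $\mu$ is a zero of the continuous function $\Psi=1-\sum_jp_j$, which differs from $\bar\rho^{1/q}\nu'$ by a constant.

Let $V=\{v_j:j\in I\}$ and $a_j=\omega_j|v_j-x|^{q'-2}$. For $x\notin V$, differentiation and Lagrange's identity give
\begin{equation*}
\Psi'(x)=\bar\rho^{1/q}(q'-1)\,\nu^{1-2q'}\sum_{i<j}a_ia_j(v_i-v_j)^2.
\end{equation*}
On $[-2M,2M]$ the function $\nu$ is moderate. Since $q'\leq2$, we have $\Psi'\geq\vartheta$ there for a computable moderate $\vartheta$. Also $|\nu'|/\nu\leq1/\dist(x,V)$. Taking logarithmic derivatives, and noting that $(2q'-1)+2(2-q')=3$, we obtain
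\begin{equation}\label{eq:second}
|\Psi''(x)|\leq3\,\Psi'(x)/\dist(x,V)\,.
\end{equation}

\textit{Solution of the scalar equation.} We approximate $\mu$ within any moderate $\delta$ by bisection followed by Newton's method, as in~\cite{ye94}. The formulas above have bounded nesting depth, and their denominators are moderate (for $\Psi'$, when $\dist(x,V)\geq\delta/2$). We can therefore evaluate them to any moderate accuracy by approximating roots.

Evaluating $\Psi(x)$ within $\vartheta\delta/2$ either reveals on which side of $x$ the zero lies, or certifies that $|x-\mu|\leq\delta$, in which case we stop. Testing the points of $V$ and the midpoints between neighbors identifies a point $v_j$ nearest to $\mu$ and the side on which $\mu$ lies. We then bisect on the integer $i\geq0$ over the points $v_j\pm2^i\delta$ in the remaining interval, computing powers by repeated squaring. After $O(\ln\ln(3+M/\delta))$ tests, we either know that $|\mu-v_j|\leq\delta$, or have enclosed $\mu$ in an interval of length at most $\ell$ and distance at least $\ell$ from $V$, for some $\ell\geq\delta$.

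Six ordinary bisections reduce the error to $e\leq\ell/64$. Within this distance of $\mu$,~\eqref{eq:second} gives $|\Psi''|\leq6\Psi'/\ell$. A Newton step computed within $\delta/128$ therefore has error at most
\begin{equation*}
4e^2/\ell+\delta/128\leq\max\{8e^2/\ell,\ \delta/64\}\,.
\end{equation*}
So $O(\ln\ln(3+M/\delta))$ steps suffice. The map $p(\cdot)$ is H\"older with exponent $q'-1$ and a moderate constant. Hence we obtain $p^*$ to any moderate accuracy.

\textit{Selection.} We run this procedure for every listed set, and discard runs that are undefined or exceed the operation bound. In each candidate we set negative entries to zero, normalize the sum to one, and mix the result with $c$, giving $c$ the weight $\eta/16$. The slack at $c$ makes the correct candidate feasible and $\eta/2$-optimal, for a suitable moderate accuracy. Since $q$ is an integer, feasibility can be tested exactly. We return the best feasible candidate.~\qed

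If $\Vert v\Vert>1$, we divide both $v$ and $\eta$ by $\Vert v\Vert$ before applying the lemma.

\begin{thm}\label{th:exact}
For MDPs with envelopes in (E1)--(E4), a vector within $\varepsilon$ of $v^*$ can be computed with $\poly(L,\ln\ln(1/\varepsilon))$ arithmetic operations. All optimal actions, and the sign of $v^*(s)-\lambda$ for a given rational $\lambda$, can be computed with $\poly(L)$ arithmetic operations. The corresponding decision problems are in $\mathrm P^{\mathrm{PosSLP}}$.
\end{thm}
\noindent\textit{Proof.} We run Algorithm~\ref{alg:main} with the constant $C$ of Corollary~\ref{cor:families}. Theorem~\ref{th:snm3} bounds the number of iterations, and Lemma~\ref{lm:evaluate} implements line 3. Line 5 takes $O(n^3)$ operations and gives $\Vert u\Vert\leq2$.

For line 6, compute $\tilde u$ within $\eta$ of $Du$ and set $\tau=H(\Vert u-\tilde u\Vert+\eta)$. Then
\begin{equation*}
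H\Vert u-Du\Vert\leq\tau\leq2H(\Vert u-v^*\Vert+\eta)\,.
\end{equation*}
The map $G(x)=(D(u+\tau x)-u)/\tau$ is a $\gamma$-contraction with $\Vert G(0)\Vert\leq1-\gamma$. It therefore maps $[-1,1]^n$ into itself, and its fixed point is $(v^*-u)/\tau$. By Theorem~\ref{th:contraction} we find $x$ within $1/(2H\beta)$ of this point, and $v_{k+1}=u+\tau x$ satisfies line 6.

Since $\ln(H\beta)\leq\poly(L)$, there are $\poly(L)$ queries, each for $b\leq\poly(L)$ bits. To answer one, we evaluate $D$ within $\eta2^{-b-1}\leq\tau2^{-b-1}$ by Lemma~\ref{lm:evaluate}, clip the resulting value of $G$ to the cube, and round each coordinate with $O(b)$ comparisons. This proves the first claim.

For the second, compute $\varepsilon_0$ of Lemma~\ref{lm:separation} by repeated squaring. Approximating $v^*$ and the advantages within $\varepsilon_0/4$ determines all the required signs.~\qed

Line 6 can also be implemented by $\lceil H\ln\beta\rceil$ steps of value iteration, each computed within $\eta/H$. This avoids Theorem~\ref{th:contraction} and multiplies the bounds by $H$.

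\section{Lower Bounds and the Dichotomy}\label{sec:lower}
Fix a coherent map $f:\R^d\to\R$. In an \textit{$f$-MDP}, each state-action pair either moves deterministically or applies $f$ to the costs of $d$ distinct successors. One may think of $f$ as a risk measure evaluated under a single nominal distribution.

We call $f$ \textit{curved} if it is $C^3$ on some open set on which its Hessian is not identically zero. Every semialgebraic $f$ that is not polyhedral is curved. Indeed, $f$ is $C^3$ on a dense open set with finitely many components. If its Hessian vanishes there, its gradient takes finitely many values, and $f$ is the maximum of the corresponding linear functions. On three equally likely outcomes, mean-semideviation with $\kappa>0$ is curved, and so are $\ell_q$ and $\chi^2$ balls of small positive radius. The same holds for a small Kullback--Leibler ball, whose boundary is analytic with positive curvature.

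\begin{thm}\label{th:lower}
Fix a curved coherent map $f$ and a rational $\gamma\in(0,1)$. The following statements hold for $f$-MDPs with discount factor $\gamma$, costs in a suitable fixed finite set of rationals, one state with two actions, and one action in every other state.
\begin{enumerate}[label=(\roman*)]
\item Deciding whether a given action is optimal is PosSLP-hard under polynomial-time many-one reductions.
\item There are $c>0$ and instances with arbitrarily large $n$ on which value iteration and optimistic policy iteration, started at zero, have a suboptimal greedy policy after a total of $j$ applications of $D$ or of operators $D_\pi$, for all $n\leq j\leq2^{cn}$. If $f$ is regular, the greedy policies of SNMI on these instances are optimal after $O(n^2)$ iterations.
\end{enumerate}
\end{thm}
\noindent\textit{Proof.} We identify a state with its optimal cost. A state that pays a rational cost and then moves to an absorbing state of cost zero supplies a constant.

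\textit{A strictly convex gate.} The Hessian of $f$ is positive semidefinite, so some diagonal entry, say the $i$-th, is positive at a rational point $w$. Adding a constant to all coordinates, we may assume $w_i=0$. Choose a rational $x_0\in(0,1]$ such that $f(w+xe_i)$ is $C^3$ with positive second derivative near $I=[-x_0,x_0]$. A state that applies $f$ to the input $x$ and to the constants $w_j$, $j\neq i$, has cost
\begin{equation*}
\Phi(x)=a_0+\gamma f(w+xe_i)\,.
\end{equation*}
We choose the rational $a_0$ so that $|\Phi(0)|\leq(1-\gamma)x_0$. As $\Phi$ is $\gamma$-Lipschitz, it maps $I$ into $I$.

\textit{A symmetric affine gate.} Some $\theta=f(e_j)$ lies in $(0,1)$. Otherwise the envelope would be the face of the simplex spanned by those $e_j$ with $f(e_j)=1$, and $f$ would be polyhedral. Take $d$ relay states of zero stage cost, of which the $j$-th moves to $x$ and the others to $y$. Applying $f$ to the relays gives
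\begin{equation*}
U(x,y)=\gamma^2\big(\theta x+(1-\theta)y\big)\qquad\text{for }x\geq y\,.
\end{equation*}
For $x,y\in[-1,1]$, the arguments are correctly ordered in all three uses of $U$ in
\begin{equation*}
\begin{aligned}
A(x,y)&=a_1+U\big(2+U(1,x),\ U(y,-1)\big)\\
&=A(0,0)+b\,(x+y)\,,
\end{aligned}
\end{equation*}
where $b=\gamma^4\theta(1-\theta)\in(0,1/4]$. We choose the rational $a_1$ so that $|A(0,0)|\leq x_0/2$. Then $A$ maps $I^2$ into $I$. Both gates are nonexpansive and use a bounded number of states.

\textit{Signals.} A signal $X=(X^+,X^-)$ is a pair of states with costs in $I$, and its value is $[X]=X^+-X^-$. Swapping the two states negates the value. With $W=\Phi\circ A$, define the sum $S$ and the product $P$ of $X$ and $Y$ by
\begin{equation*}
\begin{aligned}
S^\pm&=A(X^\pm,Y^\pm)\,,\\
P^+&=A\big(W(X^+,Y^+),\,W(X^-,Y^-)\big)\,,\\
P^-&=A\big(W(X^+,Y^-),\,W(X^-,Y^+)\big)\,.
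\end{aligned}
\end{equation*}
Then $[S]=b([X]+[Y])$. The value $[P]/b$ is a mixed second difference of $W$. By the mean value theorem,
\begin{equation}\label{eq:product}
[P]=b^3\,\Phi''(A(x,y))\,[X]\,[Y]
\end{equation}
for some $x$ between $X^-$ and $X^+$ and some $y$ between $Y^-$ and $Y^+$.

Start from the constant signal $(\delta_0,0)$, with a sufficiently small fixed rational $\delta_0>0$, and square it $k$ times. Since $\Phi''$ lies between two positive constants on $I$,~\eqref{eq:product} shows that the resulting signal $Z$ uses $\Theta(k)$ states and satisfies
\begin{equation}\label{eq:tiny}
2^{-O(2^k)}\leq\delta:=[Z]\leq2^{-2^k}.
\end{equation}

\textit{Proof of (i).} Consider a straight-line program over $+,-,\times$ that starts from $1$. Replacing its output $x$ by $2x-1$, we may assume that the output is nonzero. Arrange the program in layers $0,\dots,T$, where layer $0$ contains $0$ and $1$. Each later layer consists either only of signed sums, or only of products, of two entries of the previous layer. Earlier results are carried forward by adding $0$ or multiplying by $1$, so the size remains polynomial. Represent $1$ by $Z$ and $0$ by $(Z^-,Z^-)$, and replace each operation by the corresponding operation on signals.

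The coefficient in~\eqref{eq:product} is unknown, but it is almost the same throughout a layer. To see this, set $m_0=Z^-$ and $\kappa_0=\delta$. If layer $l+1$ consists of sums, put
\begin{equation*}
m_{l+1}=A(m_l,m_l)\,,\qquad\kappa_{l+1}=b\kappa_l\,.
\end{equation*}
If it consists of products, put
\begin{equation*}
\begin{aligned}
m_{l+1}&=A\big(W(m_l,m_l),W(m_l,m_l)\big)\,,\\
\kappa_{l+1}&=b^3\,\Phi''(A(m_l,m_l))\,\kappa_l^2\,.
\end{aligned}
\end{equation*}
All $\kappa_l$ are positive. Since the gates are nonexpansive, both states of every signal in layer $l$ are within $\delta$ of $m_l$. The function $\Phi''$ is positive and Lipschitz on $I$. Hence the normalized values $[X]/\kappa_l$ add exactly, and multiply with relative error at most $c_1\delta$ for a constant $c_1$.

The integers in layer $l$ have modulus at most $M_l=2^{2^l}$. Let $\epsilon_l$ be the largest error of a normalized value in that layer. Then $\epsilon_0=0$ and, as long as $\epsilon_l\leq1$,
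\begin{equation*}
\epsilon_{l+1}\leq(2M_l+1)\epsilon_l+c_1\delta(M_l+1)^2.
\end{equation*}
By~\eqref{eq:tiny}, some $k=2T+O(1)$ gives $c_1\delta\,2^{4^{T+1}}<1$. Induction then shows that $\epsilon_l\leq c_1\delta\,2^{4^{l+1}}<1$ for all $l\leq T$. The output signal $X$ therefore has the sign of the output of the program. Add a state with two actions of cost zero, leading to $X^+$ and $X^-$. The second action is optimal exactly when the output is positive.

\textit{Proof of (ii).} Take the signal $Z$ and an absorbing state $y$ with stage cost $(1-\gamma)x_0$, whose optimal cost is $x_0$. Let the decision state choose, at zero cost, between $A(Z^+,y)$ and $A(Z^-,x_0)$, where the last argument is a constant state. Then $n=\Theta(k)$. The first successor has the larger optimal cost, by $b\delta$.

No state leads to the decision state, so $D$ and all $D_\pi$ act in the same way on the other states. After $j$ applications, the entry at $y$ is $x_0(1-\gamma^j)$. Apart from the two absorbing states the transition graph is acyclic, and the gate $A$ has depth four. For $j\geq n$, the computed difference between the two successors is therefore $b(\delta-x_0\gamma^{j-4})$. By~\eqref{eq:tiny}, it is negative for $j\leq2^{cn}$, for a suitable $c>0$ and all large $k$.

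Finally, the only positive advantage is $\gamma b\delta\geq2^{-O(2^k)}$. After scaling the costs by a constant, Theorem~\ref{th:snm1} shows that SNMI identifies the optimal policy in $O(nk)=O(n^2)$ iterations.~\qed

\begin{thm}\label{th:dichotomy}
Fix a coherent map $f:\R^d\to\R$ that is semialgebraic over $\mathbb Q$. Consider the problem of deciding whether a given action is optimal in an $f$-MDP whose costs and discount factor are rationals written in binary.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is polyhedral, the problem is in $\mathrm P$.
\item Otherwise it is equivalent to PosSLP under polynomial-time Turing reductions. This remains true for every fixed rational discount factor.
\end{enumerate}
The equivalence in (ii) also holds for each of the families (E2) and (E3), with no bound on the number of successors.
\end{thm}
\noindent\textit{Proof.} Statement (ii) and the last claim follow from Theorems~\ref{th:exact} and~\ref{th:lower}.

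For (i) we follow the argument of~\cite{suilen} for rational polytopes. The vertices of the envelope form a finite set definable over $\mathbb Q$, so their coordinates lie in a fixed number field. The vector $v^*$ solves a system $(I-\gamma P)v=g_\pi$ in which the rows of $P$ are such vertices or unit vectors. By Cramer's rule, each advantage is a ratio of two algebraic integers of this field, all of whose conjugates have modulus at most $2^{\poly(L)}$. The norm of a nonzero algebraic integer has modulus at least one. Hence every nonzero advantage is at least $2^{-\poly(L)}$.

The operator $D$ maps $[-1,1]^n$ into itself and can be approximated in time polynomial in $L$ and the number of bits. Theorem~\ref{th:contraction} therefore provides enough digits of $v^*$ in polynomial time.~\qed

\section{Conclusions \& Future Work}
For the risk measures studied here, the linearization used by a semismooth Newton method is poor only near polynomially many critical scales. This gives a global doubly logarithmic bound for SNMI and, for the families (E1)--(E4), an exact algorithm with polynomially many arithmetic operations. The lower bounds show that the high accuracy of Newton's method is needed. With any curved coherent risk measure, the optimal action can depend on an exponentially remote digit of the optimal cost, and value iteration can take exponentially many steps to reach it.

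Three questions remain open. Our hardness proof compares two states, and we do not know whether comparing one optimal cost with a rational threshold is also PosSLP-hard. For intersections of ellipsoids we bound the number of iterations but not the number of arithmetic operations, and general conic envelopes are outside our analysis. Finally, for the entropic value at risk we have the global rate and the lower bounds, but no analog of Lemma~\ref{lm:separation}, and therefore no exact algorithm.

\end{document}
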